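# TESTING A NORMAL MEAN AGAINST A CONVEX CONE: WHEN AN UNKNOWN COVARIANCE MATRIX COSTS NOTHING

Claude

*Autonomous unpublished manuscript*

The mean of a $p$-variate normal sample of size $n$ is tested against an arbitrary closed convex cone, with the covariance matrix completely unknown. When $p=o(n)$, we show that the conditional likelihood ratio test attains the power of the known-covariance test, uniformly over all cones, means and covariance matrices. For pointed cones, no test can do this unless $p=o(n)$. The same test is exactly unbiased for every cone once $n\ge Kp\log(1/\alpha)$, with $K$ an absolute constant, and an admissible test is at least as powerful. For every $n>p$, we also show that Hotelling's $T^2$ and the one-sided $t$-statistics are jointly stochastically increasing along rays.

*AMS subject classification:* 62H15, 62F30, 62C15.

## 1. Introduction and preliminary notions

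Let the rows of the $n\times p$ matrix $Y$ be independent $N_p(\theta,\Sigma)$ vectors, where $m=n-p\ge1$ and $\Sigma$ is unknown and positive definite. For a closed convex cone $C\ne\{0\}$ with polar cone $C^\circ$, we test
$$H_0:\theta=0\quad\text{against}\quad H_1:\theta\in C\setminus\{0\}.\tag{1.1}$$
Put $u=n^{-1/2}(1,\dots,1)'$, $x=Y'u$, $V=Y'Y$ and $S=V-xx'$, and define
$$T^2=x'S^{-1}x,\qquad R=\min_{\vartheta\in C}(x-\vartheta)'S^{-1}(x-\vartheta),\qquad t_\zeta=\frac{\zeta'x}{(\zeta'S\zeta)^{1/2}}.$$
The union-intersection test (UIT) uses $U=T^2-R$, and the likelihood ratio test (LRT) uses $L=U/(1+R)$.

For known $\Sigma$, the LRT is the $\bar\chi^2$-test (Kudô, 1963). We call it the *oracle* and write $\beta^*$ for its power at level $\alpha$. Its power is monotone along rays (see Hu and Wright, 1994). Wei, Wainwright and Guntuboyina (2019) and Han, Sen and Shen (2022) describe its behavior in high dimensions.

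For unknown $\Sigma$, the null laws of $L$ and $U$ depend on $\Sigma$, and for the orthant both tests are biased (Perlman, 1969; Sen and Tsai, 1999). Tang (1994) restored unbiasedness by enlarging the cone to a halfspace. Sen and Tsai studied power monotonicity of the UIT for the orthant and proposed a second stage of sampling. Tsai (2017), the starting point of this paper, sought a treatment of (1.1) in which $p$-values, Neyman–Pearson optimality and admissibility agree, as they do for Hotelling's test. He proposed averaging the null law over a prior for $\Sigma$, but this gives the nominal level only on average.

We study the *conditional LRT* (CLRT), which refers $L$ to its null law given $V$. It is similar and has an exact $p$-value. Wang and McDermott (1998) introduced it for the orthant and showed that it dominates the LRT. Their paper also states that it is unbiased for the orthant, which would cover the simplicial cones. That statement is neither used nor checked here. Section 6 shows that the conditional power given $V$ can fall below $\alpha$, so any proof of unbiasedness must average over $V$.

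Section 2 differentiates the power function. Section 3 proves the joint monotonicity theorem. Section 4 proves, for every cone and $n\ge Kp\log(1/\alpha)$, that the power of the CLRT increases along rays until it is exponentially close to one. Section 5 proves that the CLRT matches the oracle when $p=o(n)$ and that this range is sharp. Thus, when $p=o(n)$, one single-stage test can be exactly similar, exactly unbiased, admissible and asymptotically as powerful as the oracle.

The statistics $T^2$, $U$ and $L$ are unchanged when one nonsingular linear map is applied to both the data and the cone. To study a ray of alternatives we may therefore assume
$$\Sigma=I,\qquad \sqrt n\,\theta=\delta e,\qquad e=(1,0,\dots,0)'\in C,\tag{1.2}$$
where $\delta^2$ is the original $n\theta'\Sigma^{-1}\theta$. We write $E_\delta$ for expectation under (1.2) and $\beta(\delta)$ for the power of the CLRT. Also $\Phi$ and $\varphi$ are the standard normal distribution function and density, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\kappa_j=E\chi_j$. Recall that
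$$\sqrt{j-1}\le\kappa_j\le\sqrt j,\qquad \kappa_j\kappa_{j+1}=j,\qquad E(1/\chi_{j+1})=1/\kappa_j .$$

## 2. The geometry of the conditional test

Let $P$ be the projector onto the column space $\mathcal E$ of $Y$. The cones $YC^\circ$ and $YV^{-1}C$ are polar to each other in $\mathcal E$. Let $q=Y\hat\zeta$ and $r$ be the respective projections of $u$ onto them, and let $o=u-Pu$. Then $u=q+r+o$ is an orthogonal decomposition. Put $w=1-|q|^2$ and write
$$u=q+\sqrt w\,(\hat r\sin\omega+\hat o\cos\omega),\qquad 0\le\omega<\pi/2,\tag{2.1}$$
where $\hat r=r/|r|$ and $\hat o=o/|o|$.

With $\gamma_\zeta=u\cdot Y\zeta/|Y\zeta|$ we have $1+t_\zeta^2=1/(1-\gamma_\zeta^2)$. Since $R=\sup_{\zeta\in C^\circ}(t_\zeta)_+^2$, it follows that
$$1+T^2=1/|o|^2,\qquad 1+R=1/w,\qquad L=\tan^2\omega .$$

Let $y$ be the first column of $Y$ and $Z$ the matrix of the other columns. Let $y_\perp$ and $u_\perp$ be the components of $y$ and $u$ orthogonal to the columns of $Z$. Put $\rho=|y_\perp|$ and $b=|u_\perp|$, and let $s$ be the cosine of the angle between $y_\perp$ and $u_\perp$. The vector $\tau=YV^{-1}e=y_\perp/\rho^2$ lies in $YV^{-1}C$, and
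$$\tau\cdot y=1,\qquad \tau\cdot q=\hat\zeta_1\le0,\qquad \tau\cdot u=bs/\rho,\qquad |o|^2=b^2(1-s^2).\tag{2.2}$$

Now let $u$ vary over the unit sphere of $\mathbb R^n$, with uniform law $\nu$. If $F(Y,u)$ is invariant under simultaneous rotation of its arguments, then
$$E_\delta F=e^{-\delta^2/2}E_0E_\nu\big[e^{\delta y\cdot u}F(Y,u)\big].\tag{2.3}$$
Likewise, the null law of $x$ given $V$ is the $\nu$-law of $Y'u$.

Suppose that $C$ is polyhedral and fix $Y$. Let $k$ be the dimension of the face of $YV^{-1}C$ whose relative interior contains $r$, and let $v_j=\nu(k=j)$. On each face, $q,r,o$ are projections onto orthogonal subspaces of dimensions $p-k,k,m$, and the face restricts only the directions of $q$ and $r$. This gives the usual mixture structure. Given $k\ge1$, the variables $\omega$, $|q|$, $\hat o$ and the pair of directions of $(q,r)$ are independent. The law of $\hat o$ is symmetric, $\omega$ has density
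$$f_k(t)\propto\sin^{k-1}t\,\cos^{m-1}t,$$
and $|q|^2\sim\mathrm{Beta}(\frac{p-k}2,\frac{m+k}2)$. Hence, given $k$,
$$E|q|=\frac{\kappa_{p-k}}{\kappa_n},\qquad E\frac{|q|}{\sqrt w}=\frac{\kappa_{p-k}}{\kappa_{m+k-1}},\qquad E\sqrt w=\frac{\kappa_{m+k}}{\kappa_n}.\tag{2.4}$$

Put $f=\sum_{k\ge1}v_kf_k$ and $H(Y,t)=\nu(\omega>t)$. Let $\sigma_t$ be the conditional law of $u$ given $\omega=t$, under which $k$ has weights $v_kf_k(t)/f(t)$. Since $\tau\cdot u>0$ forces $r\ne0$, we have $v_0\le1/2$. For $0<\alpha<1/2$, the equation $H(Y,\omega_0)=\alpha$ therefore defines an angle $\omega_0(Y)$, which is bounded away from $0$ and $\pi/2$ as $Y$ varies. The CLRT rejects when $\omega>\omega_0$. We write $\sigma=\sigma_{\omega_0}$.

A general cone is the closure of an increasing union of polyhedral cones containing $e$. Along such a sequence $\omega$ converges pointwise, and its limiting law is a mixture of the same form. So $\omega_0$, $\beta$ and $\beta'$ converge, and similarly $\beta^*$ converges. Our estimates for the CLRT are uniform in the cone, and we prove them for polyhedral $C$.

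Let $\partial_v$ denote differentiation with respect to $y$ in the direction $v$. Differentiating the minima $w=\min_{\zeta\in C^\circ}|u-Y\zeta|^2$ and $|o|^2=\min_\zeta|u-Y\zeta|^2$ gives
$$\tan\omega\;\nabla_Y\omega=\frac{o\,(V^{-1}x)'}{|o|^2}-\frac{(r+o)\hat\zeta'}{w},\qquad \partial_u\omega=(\tau\cdot r)\cot\omega.\tag{2.5}$$

**Lemma 2.1.** *The function $H$ is continuously differentiable, and*
$$\nabla_YH(Y,t)=-f(t)\cot t\;E_{\sigma_t}[r\hat\zeta'/w].\tag{2.6}$$
*With $N=E_\sigma[\,|\tau\cdot q|\,r/w]$, which lies in $YV^{-1}C$,*
$$\beta'(\delta)=e^{-\delta^2/2}E_0\Big[f(\omega_0)\cot\omega_0\;E_\sigma\big\{e^{\delta y\cdot u}(\tau\cdot r-N\cdot u)\big\}\Big].\tag{2.7}$$

*Proof.* Let $h$ be smooth, with $h(0)=0$ and $h'$ compactly supported in $(0,\pi/2)$. The function $h(\omega)$ is singular only where $u$ lies on the boundary of $YC^\circ$ in $\mathcal E$, a set of codimension at least two. By (2.5), its gradient is $O(w^{-1/2})$ locally in $Y$, and the first column of the gradient is $O(\rho^{-1}w^{-1/2})$. Given $k\ge1$, the variable $w^{-1/2}$ is integrable and its law is free of $Y$. Also $E_\delta\rho^{-1}<\infty$. These bounds justify the differentiations below.

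The function $E_\nu h(\omega)=\sum_kv_k\int hf_k$ is thus $C^1$ in $Y$. The $f_k$ are linearly independent, so every $v_k$ is $C^1$. Differentiating $E_\nu h(\omega)=\int h'H\,dt$ gives
$$\int h'\,\nabla_YH\,dt=\int h'f\,E_{\sigma_t}[\nabla_Y\omega]\,dt .$$
The terms of (2.5) containing $o$ average to zero, which proves (2.6). Implicit differentiation then gives $\nabla_y\omega_0=N\cot\omega_0$.

Finally, apply $\frac d{d\delta}E_\delta F=E_\delta\partial_uF$ to smooth functions of $\omega-\omega_0$ that approach the indicator of $(0,\infty)$. By (2.3), (2.5) and dominated convergence, the limit is (2.7). Q.E.D.

## 3. Power monotonicity

A shift of the mean moves $y$ in the direction $u=Pu+o$. The first component preserves $T^2$ and the second preserves $V$, and we treat them separately.

**Theorem 3.1.** *Let $n>p$, and let $\zeta^1,\dots,\zeta^l$ be nonzero vectors with $\theta'\zeta^i\ge0$. For every $\Sigma$ and every bounded, measurable, coordinatewise nondecreasing $F$, the expectation*
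$$E_{\lambda\theta,\Sigma}\,F(T^2,t_{\zeta^1},\dots,t_{\zeta^l})$$
*is nondecreasing in $\lambda\ge0$.*

*Proof.* Use the coordinates (1.2), so that each $\zeta=\zeta^i$ has $\zeta_1\ge0$. Smooth functions determine the stochastic order. We may therefore take $F$ to be a nondecreasing function of $-|o|^2$ and the $\gamma_\zeta$ with bounded continuous derivatives. Its gradient in $y$ is $O(1/\rho)$, so
$$\frac d{d\delta}E_\delta F=E_\delta\partial_{Pu}F+E_\delta\partial_oF .$$
The first term is nonnegative, because
$$\partial_{Pu}|o|^2=0,\qquad \partial_{Pu}\gamma_\zeta=\frac{\zeta_1}{|Y\zeta|}\big(|Pu|^2-\gamma_\zeta^2\big)\ge0 .$$

For the second term, condition on $Z$, $y-y_\perp$ and $\rho$. Then $F$ is a function $F(s)$, and $s$ has density proportional to $(1-s^2)^{(m-2)/2}e^{\delta b\rho s}$. The conditioning variables are annihilated by $\partial_o$, while $\partial_os=b(1-s^2)/\rho$. It remains to show that
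$$\int_{-1}^1h\,dF\ge0,\qquad\text{where } h(s)=(1-s^2)^{m/2}e^{\delta b\rho s}.$$
Each $\gamma_\zeta$ is nondecreasing in $s$, and $|o|^2=b^2(1-s^2)$. So $F$ is nondecreasing on $[0,1]$ and $F(s)\le F(|s|)$. Integration by parts gives
$$\int_{-1}^1h\,dF=\int_0^1\{h(s)-h(-s)\}\,dF(s)+\int_{-1}^0h'(s)\{F(|s|)-F(s)\}\,ds,$$
and both integrals are nonnegative. Q.E.D.

**Corollary 3.1.** *For every closed convex cone, every $n>p$, every $\Sigma$ and every fixed critical value, the powers of the LRT and the UIT are nondecreasing along each ray of $C$.*

*Proof.* Both $L$ and $U$ increase with $T^2$ and decrease with $R=\sup_{\zeta\in-C^\circ}(t_\zeta)_-^2$. Approximate the supremum by finite maxima and apply Theorem 3.1. Q.E.D.

## 4. Unbiasedness and admissibility

For the CLRT the critical value moves with the data, and this produces the term $N\cdot u$ in (2.7). We show that it is outweighed by the term $\tau\cdot r$, uniformly in the cone.

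**Lemma 4.1.** *If $m\ge4$ and $a=\delta y$, then*
$$E_\sigma[e^{a\cdot u}\,\tau\cdot r]\ge\frac{\sin^2\omega_0}{p+|a|}\,E_\sigma\big[e^{a\cdot u}(m|\tau\cdot q|+\delta w)\big].$$

*Proof.* Under $\nu$, the vector $z=Pu$ has density proportional to $|o|^{m-2}=w^{m/2-1}\cos^{m-2}\omega$ on the unit ball of $\mathcal E$. We have $\nabla_zw=-2q$ and $\nabla_z|r|^2=2r$, so
$$\tau\cdot\nabla_z\omega=\frac{\tau\cdot r+(\tau\cdot q)\sin^2\omega}{w\sin\omega\cos\omega}\le\frac{\tau\cdot r}{w\sin\omega\cos\omega}.$$
Apply the divergence theorem to the field $\tau w^{m/2}e^{a\cdot z}$ on $\{\omega\le\omega_0\}$. The field vanishes where the closure of this region meets the unit sphere. Since $\tau\cdot a=\delta$, we obtain
$$E_\nu\big[1_{\{\omega\le\omega_0\}}\cos^{2-m}\!\omega\;e^{a\cdot u}(m|\tau\cdot q|+\delta w)\big]\le\frac{f(\omega_0)\cos^{1-m}\omega_0}{\sin\omega_0}E_\sigma[e^{a\cdot u}\tau\cdot r].$$
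On the left, discard the event $k=0$ and substitute $\sin\omega=\lambda\sin\omega_0$. What remains is
$$f(\omega_0)\sin\omega_0\cos^{1-m}\!\omega_0\;E_\sigma\Big[e^{a\cdot u}(m|\tau\cdot q|+\delta w)\int_0^1\lambda^{k-1}e^{-(1-\lambda)a\cdot r}d\lambda\Big].$$
Since $e^{-(1-\lambda)a\cdot r}\ge\lambda^{|a|}$, the inner integral is at least $1/(p+|a|)$. Q.E.D.

We use two standard inequalities (Ledoux, 2001).

- If $h$ is $\Lambda$-Lipschitz on the sphere and $E_\nu h=0$, then $E_\nu e^h\le e^{\Lambda^2/(2n-2)}$.
- If $\xi$ is a 1-Lipschitz function of a standard normal vector and $\Pr(\xi\le c)=\Phi(z)$, then $\Pr(\xi\le c+\epsilon)\ge\Phi(z+\epsilon)$ for $\epsilon>0$. This is Gaussian isoperimetry.

Let $E^a$ denote expectation under the law proportional to $e^{a\cdot u}\sigma(du)$.

**Lemma 4.2.** *Let $0<\alpha\le1/4$, $n\ge8p$ and $M=\log(6/\alpha)$. Then $f\le2\sqrt n$ everywhere, and*
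$$\alpha^2/7\le f(\omega_0)\sin\omega_0\cos\omega_0\le\sqrt n.\tag{4.1}$$
*If $h$ is 1-Lipschitz and $E_\nu h=0$, then for every $a$,*
$$(E^ah^2)^{1/2}\le13\big(\sqrt{M/n}+|a|/n\big),\qquad |E^ah-E^0h|\le676M|a|/n.\tag{4.2}$$

*Proof.* Put $\psi_k=(-f_k'/f_k)_+$. We first check that $\int\psi_k^2f_k\le4n$. For $k\ge3$ this follows from
$$\int\frac{f_k'^2}{f_k}=(k+m-2)\Big(\frac{k-1}{k-2}+\frac{m-1}{m-2}\Big).$$
For $k\le2$, use $\psi_k(t)\le(m-1)\tan t$ and $\int f_k\tan^2t\,dt=k/(m-2)$.

Let $h$ be $\Lambda$-Lipschitz with $E_\nu h=0$. When only $\omega$ varies in (2.1), $u$ moves with speed at most one. Hence
$$(f_ke^h)(\omega_0)=-\int_{\omega_0}^{\pi/2}(f_ke^h)'\le\int(\psi_k+\Lambda)e^hf_k .$$
Averaging and applying the Cauchy–Schwarz inequality gives
$$f(\omega_0)E_\sigma e^h\le(2\sqrt n+\Lambda)\,e^{\Lambda^2/(n-1)}.\tag{4.3}$$
The same argument with $h=0$, at an arbitrary angle, gives $f\le2\sqrt n$.

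For a lower bound, apply the decomposition $q+r+o$ to a standard normal vector in $\mathbb R^n$, and put $\xi=|r|\cos\omega_0-|o|\sin\omega_0$. This function is 1-Lipschitz and $\Pr(\xi\le0)=1-\alpha$. Given $k$, it equals $\chi_{m+k}\sin(\omega-\omega_0)$ with independent factors. Its density at zero is therefore
$$\sum_kv_kf_k(\omega_0)/\kappa_{m+k-1}\le f(\omega_0)/\kappa_m .$$
Isoperimetry now gives $f(\omega_0)\ge\kappa_m\varphi(z_\alpha)\ge\alpha\sqrt n/2$. Each of the intervals $(0,\omega_0)$ and $(\omega_0,\pi/2)$ has mass at least $\alpha$, and hence length at least $\alpha/(2\sqrt n)$. This proves (4.1). Moreover, (4.3) yields
$$E_\sigma e^h\le\exp(M+2\Lambda^2/n).\tag{4.4}$$

By (4.4) with $\Lambda=\sqrt{Mn}$ and Jensen's inequality, $|E_\sigma u|\le3\sqrt{M/n}$. So $E_\sigma e^{a\cdot u}\ge\exp(-3|a|\sqrt{M/n})$. Now let $h$ be 1-Lipschitz and put $A=|a|+\sqrt{Mn}$. Applying (4.4) to $a\cdot u\pm Ah$ gives
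$$E^a\cosh(Ah)\le\exp(12A^2/n).$$
The first bound in (4.2) follows because $t\mapsto\cosh(A\sqrt t)$ is convex.

If $|a|\ge\sqrt{Mn}$, the second bound follows directly from the first. Otherwise, the derivative of $E^{\lambda a}h$ for $0\le\lambda\le1$ is the covariance of $h$ and $a\cdot u$. By the first bound, its absolute value is at most $26^2M|a|/n$. Q.E.D.

**Theorem 4.1.** *There are absolute constants $K,\eta,c>0$ with the following property. Let $0<\alpha\le1/4$ and $n\ge Kp\log(1/\alpha)$. For every closed convex cone $C$ and every $\Sigma$, the power of the CLRT is strictly increasing along each ray of $C$ while $\theta'\Sigma^{-1}\theta\le\eta^2$. On the rest of the ray it is at least $1-e^{-cn}>\alpha$. In particular, the CLRT is strictly unbiased.*

*Proof.* Put $a=\delta y$, $g=\rho|\tau\cdot q|$ and $\bar g=E_\sigma[g/\sqrt w]$. The function $g$ is 1-Lipschitz in $u$. By (2.4),
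$$\bar g\le2E^0g,\qquad \bar g\le\sqrt{p/(m-1)}.$$
Since $N\in YV^{-1}C$, on $\{\omega=\omega_0\}$ we have
$$N\cdot u\le N\cdot r\le|N|\sin\omega_0\le(\bar g/\rho)\sin^2\omega_0.$$
By (4.2),
$$mE^ag\ge2pE^ag\ge p\bar g-1352pM|a|/n.$$
Insert these bounds and Lemma 4.1 in (2.7). With $\epsilon=\sqrt{p/(m-1)}+1352pM/n$, the result is
$$\beta'(\delta)\ge\delta e^{-\delta^2/2}E_0\left[\frac{f(\omega_0)\sin\omega_0\cos\omega_0\,E_\sigma e^{a\cdot u}}{p+|a|}\Big(E^aw-\epsilon\frac{|y|}\rho\Big)\right].\tag{4.5}$$
Take $K$ large enough that $\epsilon\le1/16$.

Under $E_0$ we have $\rho^2\sim\chi^2_{m+1}$ and $|y|^2\sim\chi_n^2$. So the event $\mathcal G=\{\rho\ge\sqrt n/2,\ |y|\le2\sqrt n\}$ fails with probability at most $2e^{-c_0n}$, where $c_0>0$ is absolute. Put $\eta=\min(1/80,c_0/16)$ and suppose first that $\delta\le\eta\sqrt n$.

On $\mathcal G$ we have $|a|\le2\eta n\le n/40$. Applying (4.2) to $|q|-E_\nu|q|$ gives, for large $K$,
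$$(E^a|q|^2)^{1/2}\le\sqrt{p/n}+13\sqrt{M/n}+13/40\le0.7.$$
Thus $E^aw-\epsilon|y|/\rho\ge1/4$ on $\mathcal G$. By (4.1), this event contributes at least $\alpha^2e^{-2\eta n}/(56n)$ to the expectation in (4.5).

Off $\mathcal G$, the integrand is at least $-\sqrt n\,e^{\delta|y|}|y|/\rho$. The variables $|y|$ and $|y|/\rho$ are independent, with
$$E_0e^{2\delta|y|}\le e^{4\eta n},\qquad E_0(|y|^2/\rho^2)=\frac{n-2}{m-1}\le2.$$
By the Cauchy–Schwarz inequality, this part is at least $-2\sqrt n\,e^{(2\eta-c_0/2)n}$. For large $K$, its magnitude is less than half the contribution of $\mathcal G$. So for $0<\delta\le\eta\sqrt n$, $\beta'(\delta)$ has a positive lower bound that does not depend on the cone.

Now let $\delta\ge\eta\sqrt n$. Since $\sin\omega\le|Pu|$, concentration on the sphere gives
$$\sin\omega_0\le\sqrt{p/n}+\sqrt{2\log(1/\alpha)/(n-1)}.$$
Hence $\tan\omega_0<\eta/4$ for large $K$. By (2.2), $|r|\ge\rho\,\tau\cdot u=bs$, so $\tan\omega\ge s/\sqrt{1-s^2}$. Given $Z$, this last variable is the ratio of an $N(\delta b,1)$ variable to an independent $\chi_m$. Outside an event of probability $e^{-cn}$, we have $b^2\ge1/2$, the numerator exceeds $\eta\sqrt n/2$, and the denominator is below $2\sqrt n$. The CLRT then rejects. Q.E.D.

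A level-$\alpha$ test is *$\alpha$-admissible* if no level-$\alpha$ test improves on its power function. It is *$d$-admissible* if no test improves on its two error probabilities, viewed as functions of the parameter.

**Corollary 4.1.** *Under the conditions of Theorem 4.1, there is a similar, strictly unbiased test that is both $\alpha$-admissible and $d$-admissible and is at least as powerful as the CLRT throughout $H_1$.*

*Proof.* The similar size-$\alpha$ tests that are at least as powerful as the CLRT form a nonempty weak-star compact set. Choose one that maximizes average power under a probability measure with full support in $H_1$. Any level-$\alpha$ test that is at least as powerful is similar, by continuity at $\theta=0$. It therefore belongs to the same set, and by maximality and continuity it has the same power function. Q.E.D.

## 5. What does the unknown covariance matrix cost?

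Let $G\sim N_p(0,I)$, and let $A_t$ and $B_t$ be the projections of $G+te$ onto $C$ and $C^\circ$. Put $Q_t=|A_t|^2$ and define $c_\alpha$ by $\Pr(Q_0>c_\alpha)=\alpha$. Then $\beta^*(\delta)=\Pr(Q_\delta>c_\alpha)$.

We first express the non-null law of $L$ exactly in these terms. Let $p-j$ be the dimension of the face of $C$ whose relative interior contains $A_0$. Given $G$, take independent variables
$$W\sim\chi^2_{n-j},\qquad \Upsilon\sim\mathrm{Beta}\big(\tfrac{n-j+1}2,\tfrac{j-1}2\big),\qquad \chi_m^2,$$
with $\Upsilon=1$ if $j\le1$. Put $J=W+|B_0|^2$.

**Lemma 5.1.** *For polyhedral $C$, the law of $L$ under (1.2) is the law of $Q_0/\chi_m^2$ after weighting by the density*
$$\mathcal L=\exp\Big\{\delta\sqrt{W/J}\,e\cdot A_0+\delta\sqrt\Upsilon\,e\cdot B_0-\frac{\delta^2W}{2J}-\frac{\delta^2(e\cdot B_0)^2}{2J}\Big\}.$$

*Proof.* Fix a face of codimension $j$. Let $Y_1$ and $Y_2$ be the restrictions of $Y$ to its span and to the orthogonal complement. For this proof, let $q=Y_2\zeta$ be the projection of $u$ onto the range of $Y_2$, and put
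$$w=1-|q|^2,\qquad \xi=\zeta/|\zeta|,\qquad v=Y_1'(u-q)/\sqrt w.$$
Terms involving $\xi$ are omitted when $j=0$. Consider the event that $v$ lies in the relative interior of the face and $\xi\in C^\circ$. By the Kuhn–Tucker conditions, these events partition the sample space up to null sets as the face varies. On its own event, $q$ is the projection of Section 2.

Work under $H_0$. Given $Y_2$, the vectors $v\sim N(0,I)$ and $Y_1'q\sim N(0,(1-w)I)$ and the residual matrix $S_1\sim W_{p-j}(n-j-1,I)$ are independent. On the event above, $L=v'S_1^{-1}v=|v|^2/\chi_m^2$. Also $Y_1'u=\sqrt w\,v+Y_1'q$.

Write $Y_2=\Gamma\Xi$, where $\Gamma$ is an orthonormal basis of the range of $Y_2$, determined by that range, with first vector $q/|q|$. Given the range, $\Xi$ has density proportional to $|\det\Xi|^{n-j}e^{-\|\Xi\|^2/2}$. The vector $\xi$ is the unit normal to the last $j-1$ rows of $\Xi$, oriented toward the first row. Hence $\xi$ is uniform, and
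$$Y_2'u=\sqrt{1-w}\,\{\chi\,\xi+(I-\xi\xi')G_2\}.$$
Here $\chi^2\sim\chi^2_{n-j+1}$, $G_2\sim N_j(0,I)$, $\xi$ and $w\sim\mathrm{Beta}(\frac{n-j}2,\frac j2)$ are independent.

Integrating $Y_1'q$ and $G_2$ out of the likelihood ratio $\exp(\delta e\cdot x-\delta^2/2)$ leaves
$$\exp\big\{\delta\sqrt w\,e\cdot v+\delta\sqrt{1-w}\,\chi\,e\cdot\xi-\tfrac12\delta^2w-\tfrac12\delta^2(1-w)(e\cdot\xi)^2\big\}.$$
The joint null law of the face and $(v,\xi,w,\chi^2)$ is reproduced by $(A_0,\,B_0/|B_0|,\,W/J,\,J\Upsilon)$. Substitution gives $\mathcal L$. Q.E.D.

At $\delta=0$ this is Perlman's (1969) null distribution.

**Theorem 5.1.** *Fix $0<\alpha\le1/4$. If $n\to\infty$ and $p/n\to0$, the power $\beta$ of the CLRT satisfies*
$$\sup_{C}\ \sup_{\theta\in C}\ \sup_{\Sigma}\ |\beta(\theta,\Sigma)-\beta^*(\theta,\Sigma)|\longrightarrow0,$$
*where $C$ ranges over all nonzero closed convex cones in $\mathbb R^p$.*

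*Proof.* Take any sequence of polyhedral cones and values of $\delta$. Put $D=EQ_0\in[1/2,p]$ and $\mu(t)=EQ_t-D$. Since $\sqrt{Q_t}$ is 1-Lipschitz in $G$,
$$\sqrt{Q_t}=\sqrt{D+\mu(t)}+O_P(1),\qquad \sqrt{c_\alpha}=\sqrt D+O(1).\tag{5.1}$$
Also $c_\alpha\ge z_\alpha^2$, so $c_\alpha$ is of exact order $D$.

We have $\mu'(t)=2t+2E|e\cdot B_t|$. By monotonicity of projections, $|e\cdot B_t|=-e\cdot B_t$ is nonincreasing in $t$. Therefore $t^2\le\mu(t)$ and $t\mu'(t)\le2\mu(t)$.

In steps (I)–(III) we assume that $\mu(\delta)=O(\sqrt D)$. Then, uniformly for $\delta/2\le t\le\delta$,
$$\delta^2+\delta E|e\cdot A_t|+\delta E|e\cdot B_t|=O(\sqrt D).\tag{5.2}$$

(I) *Anti-concentration.* The Jacobian of $A_t$ is almost everywhere an orthogonal projector. Its rank $k_t$ is the dimension of the face containing $A_t$. Stein's (1981) first- and second-order identities (see also Bellec and Zhang, 2021) give
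$$Ek_t=E(G\cdot A_t)\le EQ_t,\qquad E(G\cdot A_t-k_t)^2=EQ_t+Ek_t.\tag{5.3}$$
For smooth $0\le h\le1$ vanishing near $-\infty$, integration by parts also gives
$$2Eh'(\log Q_t)=E[h(\log Q_t)(G\cdot A_t-k_t)]\le(2EQ_t)^{1/2}.$$
So on $\{Q_\delta>0\}$, the variable $\log Q_\delta$ has density $O(\sqrt D)$. Consequently, for thresholds $c$ of order $D$, perturbing $Q_\delta$ by $o_P(\sqrt D)$ changes $\Pr(Q_\delta>c)$ by $o(1)$.

(II) *The statistic.* Put $\lambda^2=1-(p-D)/n$, so that $\lambda\to1$. We compare the law weighted by $\mathcal L$ with the law weighted by $\mathcal L^*=\exp(\lambda\delta e\cdot G-\lambda^2\delta^2/2)$.

Under the latter, $(A_0,B_0)$ is distributed as $(A_{\lambda\delta},B_{\lambda\delta})$. By (5.1)–(5.3), both $|B_0|^2$ and $j$ then equal $p-D+O_P(\sqrt p)$. It follows that $J=n+O_P(\sqrt n)$ and
$$W/J=\lambda^2+O_P(\sqrt p/n),\qquad \Upsilon=\lambda^2+O_P(\sqrt p/n).$$
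With (5.2), this gives $\log(\mathcal L/\mathcal L^*)=O_P(p/n)$. By Scheffé's argument, the total variation distance between the two laws tends to zero.

By Lemma 5.1, we may thus replace $mL$ by $mQ_{\lambda\delta}/\chi_m^2$. The factor $m/\chi^2_m$ changes $Q_{\lambda\delta}$ by $O_P(D/\sqrt n)=o_P(\sqrt D)$. Moreover,
$$E|Q_\delta-Q_{\lambda\delta}|\le2\int_{\lambda\delta}^\delta E|e\cdot A_t|\,dt=o(\sqrt D).$$
By (I), for thresholds $c$ of order $D$,
$$\Pr\nolimits_\delta(mL>c)=\Pr(Q_\delta>c)+o(1).\tag{5.4}$$

(III) *The critical value.* Let $H_c(Y)=\nu(mL>c)$. By (2.4), (2.6) and $f\le2\sqrt n$,
$$\|\nabla_YH_c\|^2\le\frac{4np}{(m-1)\lambda_{\min}(V)}.$$
Here $\lambda_{\min}(V)\ge\lambda_{\min}(S)$ and $S\sim W_p(n-1,I)$. When $p/n\to0$, we have $E\{1/\lambda_{\min}(S)\}=O(1/n)$ (a consequence of Halko, Martinsson and Tropp, 2011, Proposition 10.4). So $E_t\|\nabla_YH_c\|^2=O(p/n)$ uniformly in $t$. The Gaussian Poincaré inequality gives $\mathrm{Var}_\delta H_c=O(p/n)$.

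The law proportional to $e^{ty\cdot u}\nu(du)$ has a mean of length at most $t|y|/(n-1)$, by integration by parts. Hence, by (2.3), for $t\le\delta$,
$$\Big|\frac d{dt}E_tH_c\Big|=|E_t(u\cdot\nabla_yH_c)|\le\frac t{n-1}E_t\big(|y|\,\|\nabla_YH_c\|\big)=O(t\sqrt p/n).$$
Since $\delta^2=O(\sqrt p)$, we get $E_\delta H_c-E_0H_c=O(p/n)$. Together with (5.4) at $\delta=0$, this shows that under the alternative
$$H_c(Y)=\Pr(Q_0>c)+o_P(1).$$

For fixed small $\epsilon>0$, the conditional critical value of $mL$ therefore lies between $c_{\alpha+\epsilon}$ and $c_{\alpha-\epsilon}$ with probability tending to one. By isoperimetry, the square roots of these two numbers differ by $O(\epsilon)$. Step (I) and (5.4) now give $|\beta(\delta)-\beta^*(\delta)|\le O(\epsilon)+o(1)$, as required.

(IV) *Distant alternatives.* After passing to a subsequence, the remaining case is $\mu(\delta)/\sqrt D\to\infty$. Then $\beta^*(\delta)\to1$ by (5.1). For fixed $T$, choose $\delta_T<\delta$ with $\mu(\delta_T)=T\sqrt D$. Theorem 4.1 and steps (I)–(III) give
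$$\beta(\delta)\ge\beta(\delta_T)-o(1)=\beta^*(\delta_T)-o(1).$$
Letting $T\to\infty$ and using (5.1) shows that $\beta(\delta)\to1$. Q.E.D.

The condition $p=o(n)$ cannot be weakened by using another test. Call $C$ *pointed* if it contains no line, as is the case for the orthant.

**Theorem 5.2.** *Fix $0<\alpha<1/2$ and let $p/n\to\gamma\in(0,1]$. For any sequence of nonzero pointed cones and any level-$\alpha$ tests with power functions $\tilde\beta$,*
$$\liminf_{n\to\infty}\ \sup_{\theta\in C,\ \Sigma}(\beta^*-\tilde\beta)\ \ge\ \sup_{\delta>0}\big\{\Phi(\delta-z_\alpha)-\Phi(\delta\sqrt{1-\gamma}-z_\alpha)\big\}>0 .$$

*Proof.* Choose coordinates in which $e\in C\subset\{(\vartheta_1,\vartheta_2):|\vartheta_2|\le\vartheta_1\}$. Consider the submodel
$$y=\epsilon(\delta u+Zd+\xi),\qquad d\in\mathbb R^{p-1},$$
where $Z$ and $\xi$ have independent standard normal entries. The whitening map is $\vartheta\mapsto(\vartheta_1/\epsilon-d'\vartheta_2,\vartheta_2)$. As $\epsilon\to0$ it shrinks $C$ to the ray through $e$, so $\beta^*\to\Phi(\delta-z_\alpha)$ for each $d$.

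Give $d$ the prior $N(0,\Lambda I)$, both at $\delta$ and at $0$. The problem of testing between the two mixtures does not depend on $\epsilon$. Given $Z$, it is a Gaussian shift problem of size
$$\delta\{u'(I+\Lambda ZZ')^{-1}u\}^{1/2},$$
which tends to $\delta b$ as $\Lambda\to\infty$. Also $b^2\to1-\gamma$ in probability. If $\Lambda=\Lambda_n$ grows fast enough, the Neyman–Pearson lemma bounds the prior average of $\tilde\beta$ by $\Phi(\delta\sqrt{1-\gamma}-z_\alpha)+o(1)$. If $\epsilon=\epsilon_n$ then decreases fast enough, the prior average of $\beta^*$ is $\Phi(\delta-z_\alpha)+o(1)$. Q.E.D.

## 6. The difficulty of small samples

The CLRT is not conditionally unbiased. Take the orthant in $\mathbb R^2$ and $V=I$. By symmetry, the null conditional mean of $x$ on the rejection region is a positive multiple of $(1,1)'$. Let
$$\theta=t(1,0)',\qquad \Sigma^{-1}=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.$$
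The conditional law of $x$ is then tilted in the direction $\Sigma^{-1}\theta=t(1,-2)'$, so the conditional power is below $\alpha$ for small $t>0$.

The proof of Theorem 4.1 controls the average over $V$ only when $n$ is a large multiple of $p$, and we have not optimized $K$. Near the null hypothesis no restriction on $n$ is needed.

**Proposition 6.1.** *For every $n>p$, every closed convex cone and every $0<\alpha<1/2$, the CLRT satisfies $\beta'(0)\ge0$ along each ray of the cone.*

*Proof.* Fix $Y$, and let $A$ and $B$ be the projections of a standard normal vector onto $YV^{-1}C$ and $YC^\circ$. Integration by parts gives
$$E[(A+B)e^{-t|A|^2/2}]=-tE[Ae^{-t|A|^2/2}].$$
Conditioning on $k$ and comparing powers of $1+t$ yields $E[A;k=j]=-E[B;k=j-1]$. By (2.4) and the form of $f_k$, this becomes
$$E_\sigma[q;k=j-1]=-\frac{j-1}{(m+j-1)\sin^2\omega_0}\,E_\sigma[r;k=j].$$
It also shows that $v\cdot E_\sigma[r;k=j]\ge0$ for every $v\in YV^{-1}C$. Taking $v=\tau$ gives
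$$E_\sigma(\tau\cdot r)\ge\sin^2\omega_0\,E_\sigma\Big[\frac{m+k}k|\tau\cdot q|\Big].$$
Taking $v=N$ and using (2.4) twice gives
$$N\cdot E_\sigma u\le E_\sigma\Big[\frac{m\,N\cdot r}{m+k-1}\Big]\le|N|\sin\omega_0\frac{\kappa_{m+1}}{\kappa_n}\le\sin^2\omega_0\,E_\sigma\Big[\frac{\kappa_{m+1}}{\kappa_{m+k-1}}|\tau\cdot q|\Big].$$
Since $\kappa_{m+1}/\kappa_{m+k-1}\le(m+k)/k$, the claim follows from (2.7). Q.E.D.

We do not know whether the CLRT is unbiased for every cone when $p<n<Kp\log(1/\alpha)$. We also lack an explicit form for the admissible test of Corollary 4.1.
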